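# Optimal Noise for Blowfish Privacy under Count Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Blowfish policy says which values must stay indistinguishable and which facts about the data are already public. He, Machanavajjhala and Ding bounded the sensitivity of the histogram when the public facts are *sparse* count constraints. We remove the sparsity assumption and determine how much noise is necessary. For any count constraints and any secret graph, we give a system of inequalities on the errors of the individual counts. Laplace noise with unequal scales attains every solution. Conversely, on large enough databases, every private mechanism satisfies the system up to a factor $24e^{3\epsilon}$. The converse omits certain exceptional values, which do not arise for full-domain or attribute secrets when some attribute is unconstrained. Under $p$ sparse constraints, the total squared error can fall by a factor of order $p^2$. Under overlapping marginals, the optimal error can be exponentially large. We also prove the conjectured equivalence of Blowfish and Pufferfish privacy for count constraints with full-domain secrets, and refute it for general secret graphs.

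## 1 Introduction

Statistical agencies often publish some counts exactly and the rest with noise. The exact counts correlate the records, and an adversary can use them to cancel noise that was calibrated for differential privacy. Blowfish privacy [13] guards against this by comparing only databases that agree with the public counts. Two such databases may have to differ in many tuples, so the amount of noise to add is no longer obvious.

The general result of He, Machanavajjhala and Ding on this question [13, Theorem 8.2] concerns sparse constraints, where a protected change of one tuple raises at most one public count and lowers at most one. It bounds the sensitivity of the histogram $h$ under a policy $P$ by

$$S(h,P)\le 2\max\{\alpha,\xi\}. \tag{1}$$

Here $\alpha$ and $\xi$ are the lengths of a longest simple cycle and a longest simple source-to-sink path in a graph built from $P$. Laplace noise of scale $2\max\{\alpha,\xi\}/\epsilon$ on every count therefore suffices.

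This leaves three gaps. Sparsity already fails for the row and column totals of a table under full-domain secrets. Even where (1) is exact, a different mechanism might be far more accurate. Finally, the semantic guarantee of the definition under constraints was only conjectured.

Our contributions are as follows.

- For arbitrary count constraints and secret graphs, we characterize the achievable errors count by count, up to a universal factor when $\epsilon\le1$ (Theorem 4.1). The lower bound holds against all mechanisms. It requires a large enough database and omits the values we call pivots.
- For policies without pivots, we give a formula for the optimal total squared error. On a grid policy for which (1) is exact, it improves on [13] by a factor of up to $\Theta(p^2)$.
- We find the cost of leaving the sparse case. The optimal error per count is $(2c/r)^{\Theta(r)}/\epsilon$ under the two marginals of an $r\times c$ table with a further attribute, where $r\le c$. It is $p^{(1/2+o(1))p}/\epsilon$ under the worst $p$ constraints.
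- We settle the conjecture that follows Theorem 4.5 of [13], by characterizing Pufferfish privacy under count constraints exactly (Theorem 6.1).

**Organization:** Section 2 fixes notation, and Section 3 describes neighboring databases through exchanges. Section 4 states the main theorem and compares it with earlier work. Section 5 gives applications, Section 6 treats Pufferfish privacy, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Notation

A database is a list $D=(D_1,\dots,D_n)$ of values from a domain $\mathcal T$ of size $N$, where $n$ is public. Its histogram is $h(D)=\sum_i \mathbf 1_{D_i}\in\mathbb Z^{\mathcal T}$.

A policy is a triple $P=(\mathcal T,G,\mathcal I_Q)$. The *secret graph* $G$ is a simple undirected graph on $\mathcal T$. For *full-domain secrets* it is complete, and for *attribute secrets* it joins values that differ in one attribute. Until Section 6 we assume that $G$ has no isolated vertex, since the count of such a value can be released exactly.

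The set $Q$ consists of $p$ count queries. Let $a(x)\in\{0,1\}^p$ record which of their predicates $x$ satisfies. Then $\mathcal I_Q$ is the set of databases for which $\sum_i a(D_i)$ equals the public vector of answers.

The total squared error of a mechanism $\mathcal A$ for the histogram is

$$\mathcal E(\mathcal A)=\max_{D\in\mathcal I_Q}\mathbb E\,\|\mathcal A(D)-h(D)\|_2^2 .$$

Its *error per count* is $\max_{D,x}\mathbb E\,|\mathcal A(D)_x-h(D)_x|$. A Laplace variable of scale $b$ has mean absolute value $b$ and variance $2b^2$.

## 3 Exchanges

**Definition 3.1 (Exchange).** A *move* is an ordered pair $(x,y)$ of values adjacent in $G$. Its *effect* is $a(y)-a(x)$. An *exchange* is a nonempty finite multiset of moves whose effects sum to zero. It is *minimal* if it properly contains no exchange.

**Definition 3.2 (Blowfish privacy [13]).** Databases $D,D'\in\mathcal I_Q$ are *neighbors* if the pairs $(D_i,D_i')$ with $D_i\ne D'_i$ form a minimal exchange. A mechanism is *$(\epsilon,P)$-Blowfish private* if, for all neighbors and all events $S$,

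$$\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]. \tag{2}$$

For full-domain secrets, this is the neighbor relation of [13, Definition 4.1]. For other graphs, the wording there also allows additional tuples to change along non-edges. The proof of (1) in [13] accounts only for changes along edges, and we adopt that convention. Section 6 considers both readings.

**Definition 3.3 (Load).** The *load* $\ell_M(x)$ is the number of moves of $M$ that start or end at $x$, so that $\sum_x\ell_M(x)=2|M|$. We write $\Lambda=\Lambda(P)$ for the largest size of a minimal exchange.

Theorem 5.2 shows that $\Lambda$ is always finite. In the sparse case it is the quantity in (1).

**Lemma 3.1.** *If $Q$ is sparse, then $\Lambda=\max\{\alpha,\xi\}\le p+1$.*

*Proof.* Draw each move as an arc from the query it lowers to the query it raises, using an extra vertex $v$ for "none". Exchanges are the nonempty multisets of arcs with equal in-degree and out-degree at every vertex. The minimal ones are therefore the simple directed cycles, including loops at $v$. The policy graph of [13] results from splitting $v$ into a source and a sink and adding an arc between them. Cycles through $v$ then become source-to-sink paths. The added arc does not affect the maximum, because $\Lambda\ge1$. ∎

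Our lower bound uses the freedom to produce an effect in more than one way.

**Definition 3.4 (Pivot).** A value $x$ is a *pivot* if there is a move $(x,y)$ such that all moves with the same effect start at $x$. The set of pivots is $\Pi$.

**Example 3.1.** A move with zero effect has the same effect as its reverse. Hence $|\Pi|$ is at most the number of distinct nonzero effects. For sparse constraints this gives $|\Pi|\le p(p+1)$, however large the domain.

Suppose that every attribute has at least two values and that some attribute occurs in no constraint. Under full-domain or attribute secrets, a cyclic shift of that attribute preserves $G$ and $a$ and fixes no value, so $\Pi=\emptyset$. This covers the policies of [13, Theorem 8.4].

The policies of [13, Theorem 8.5] have attribute secrets and disjoint marginals, none of which uses all attributes. They have no pivots either. A move affects at most one marginal, and we can shift an attribute outside that marginal at both ends of the move.

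## 4 Optimal Noise for Count Constraints

### 4.1 The Weighted Laplace Mechanism

**Definition 4.1 (Admissible scales).** A vector $b\in(0,\infty)^{\mathcal T}$ is *admissible* if

$$\sum_{x}\frac{\ell_M(x)}{b_x}\le 1\qquad\text{for every minimal exchange }M. \tag{3}$$

The mechanism $\mathcal A_b$ adds independent Laplace noise of scale $b_x/\epsilon$ to each count $h(D)_x$.

The constant vector $b_x=2\Lambda$ is admissible. By Lemma 3.1, for sparse constraints it gives the mechanism calibrated to (1).

Any lower bound needs the public answers to leave room for many databases. Put $R=\lceil\Lambda/\epsilon\rceil$. We call $\mathcal I_Q$ *rich* if it contains a database in which every value occurs at least $N^2\Lambda(2R+1)$ times.

**Theorem 4.1.** *Let $P$ be any policy with count constraints, let $\epsilon>0$, and put $K=24e^{3\epsilon}$.*

*(i) If $b$ is admissible, then $\mathcal A_b$ is $(\epsilon,P)$-Blowfish private.*

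*(ii) If $\mathcal I_Q$ is rich, there is a distribution $\pi$ on $\mathcal I_Q$ with the following property. For every $(\epsilon,P)$-Blowfish private mechanism $\mathcal A$, the errors $\sigma_x=\mathbb E_{D\sim\pi}\mathbb E\,|\mathcal A(D)_x-h(D)_x|$ satisfy*

$$\sum_{x\notin\Pi}\frac{\ell_M(x)}{\sigma_x}\le K\epsilon\qquad\text{for every minimal exchange }M. \tag{4}$$

*Proof.* If two neighbors differ by $M$, their counts at $x$ differ by at most $\ell_M(x)$. The log-ratio of the two output densities of $\mathcal A_b$ is thus at most $\epsilon\sum_x\ell_M(x)/b_x\le\epsilon$. This proves (i). For (ii), see Appendix A. ∎

So correlated, biased or data-dependent noise gains at most a constant factor on the counts outside $\Pi$, even if the publisher cares about some of them much more than others.

**Corollary 4.2.** *Let $\mathcal I_Q$ be rich, and let $\mathcal A$ be private with finite errors $\sigma_x$. If there are no pivots, some private $\mathcal A_b$ has mean absolute error $K\sigma_x$ at every $x$, on every database. In general, some private $\mathcal A_b$ has error $2K\sigma_x$ at every $x\notin\Pi$ and $4\Lambda/\epsilon$ at each pivot.*

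*Proof.* In the first case, take $b=K\epsilon\sigma$. In the second, take $b_x=2K\epsilon\sigma_x$ outside $\Pi$ and $b_x=4\Lambda$ on $\Pi$. Each of these two parts contributes at most $1/2$ to (3). ∎

**Example 4.1.** The sum in (4) cannot be extended to pivots. Take $p\ge3$ cells $\{x_j,y_j\}$, $j\in\mathbb Z_p$, with public counts, and let $G$ have the edges $\{y_j,x_{j+1}\}$. Every value is a pivot. Neighboring histograms differ by $0$ or $\pm z$, where $z=\sum_j(\mathbf 1_{x_j}-\mathbf 1_{y_j})$. Hence $h(D)+\eta z$ is private for a single Laplace variable $\eta$ of scale $1/\epsilon$. For the exchange that goes around the ring, $\sum_x\ell_M(x)/\sigma_x=2p\epsilon$.

### 4.2 The Optimal Error

Let $\mathcal L$ be the convex hull of the load vectors of the minimal exchanges, and define

$$\Phi(P)=\max_{\ell\in\mathcal L}\Big(\sum_x\ell(x)^{2/3}\Big)^3 .$$

**Lemma 4.3.** *The minimum of $\sum_xb_x^2$ over admissible $b$ is $\Phi(P)$.*

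*Proof.* For admissible $b$ and $\ell\in\mathcal L$, Hölder's inequality gives

$$\sum_x\ell(x)^{2/3}\le\Big(\sum_x\frac{\ell(x)}{b_x}\Big)^{2/3}\Big(\sum_xb_x^2\Big)^{1/3}\le\Big(\sum_xb_x^2\Big)^{1/3}.$$

Conversely, let $\ell$ maximize $\sum_x\ell(x)^{2/3}$ on $\mathcal L$, with maximum $A$. Every move is a minimal exchange either alone or together with its reverse, so every value has positive load somewhere in $\mathcal L$. Since $s^{2/3}$ has infinite slope at $0$, all $\ell(x)$ are positive. First-order optimality now gives $\sum_x\ell_M(x)\ell(x)^{-1/3}\le A$ for every minimal $M$. Thus $b_x=A\,\ell(x)^{1/3}$ is admissible, and $\sum_xb_x^2=A^3$. ∎

**Corollary 4.4.** *Suppose that $\mathcal I_Q$ is rich and there are no pivots. Then, over all $(\epsilon,P)$-Blowfish private mechanisms,*

$$\frac{\Phi(P)}{K^2\epsilon^2}\le\inf_{\mathcal A}\mathcal E(\mathcal A)\le\frac{2\Phi(P)}{\epsilon^2},$$

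*and the optimal error per count lies between $2\Lambda/(K\epsilon)$ and $2\Lambda/\epsilon$. The upper bounds need neither assumption.*

*Proof.* The upper bounds come from $\mathcal A_b$, with $b$ as in Lemma 4.3 or $b_x=2\Lambda$. For the lower bounds we may assume that $\sigma$ is finite, so $K\epsilon\sigma$ is admissible. Then $\mathcal E(\mathcal A)\ge\sum_x\sigma_x^2\ge\Phi(P)/(K\epsilon)^2$. Applying (4) to a largest minimal exchange gives $\max_x\sigma_x\ge2\Lambda/(K\epsilon)$. ∎

### 4.3 Relation to other work

**Policies without constraints.** Haney, Machanavajjhala and Ding [10] transfer algorithms and lower bounds from differential privacy to Blowfish policies whose neighbors differ in one tuple. The other main accuracy bound of [13] concerns range queries without constraints. Its cubic logarithm is now known to be inherent for private prefix sums [12]. We know of no earlier lower bound that matches a mechanism under general Blowfish count constraints.

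**Invariants.** Subspace differential privacy [6] protects the part of the output that the public statistics leave undetermined. Cho and Awan [4] choose an adjacency relation on the databases that agree with those statistics, and identify the best $K$-norm mechanism for it. Theorem 4.1 keeps the Blowfish neighbors and compares against all mechanisms.

**Optimal noise.** For linear queries under differential privacy, geometric mechanisms approximate the optimal total squared error within polylogarithmic factors [3, 11]. For the histogram we obtain a constant factor, on each count separately. Unequal Laplace scales, and their optimization as in Lemma 4.3, are standard [14, 18]. The new part of Theorem 4.1 is the converse (ii).

**Techniques.** The effects of a minimal exchange form a nonnegative element of a Graver basis [8], and our upper bounds on $\Lambda$ adapt known arguments for such bases [5, 17]. Appendix A uses McShane's extension [16] and an $L_1$ analogue of the van Trees argument [7]. Appendix C groups pairs of databases as in the folding method for correlation inequalities [2].

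## 5 Applications

Statements about optimal error in this section assume that $\epsilon\le1$ and that $\mathcal I_Q$ is rich.

### 5.1 Regional Totals and Distance-threshold Secrets

Divide a square grid into $p=q^2$ tiles of side $w\ge3$, with $q$ even, so that $N=pw^2$. The count of each tile is public, and $G$ joins points at distance one. These constraints are sparse. There are no pivots, since $w$ disjoint edges join any two adjacent tiles.

The tiles have a Hamiltonian cycle. Crossing between them away from the corners changes $2p$ distinct counts, so (1) is exact and $S(h,P)=2p$. The mechanism of [13] therefore has total squared error $8Np^2/\epsilon^2$.

**Theorem 5.1.** *For this policy, the optimal total squared error is $\Theta\big(N(1+p^2/w)/\epsilon^2\big)$.*

*Proof.* Put $b_x=2p$ on the at most $4pw$ points on tile boundaries, and $b_x=2$ elsewhere. A minimal exchange is either one move inside a tile or at most $p$ moves between boundary points. So $b$ is admissible, and $\Phi\le4N+16p^3w$.

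Every admissible vector has all $b_x\ge1$, so $\Phi\ge N$. Now follow a Hamiltonian cycle of tiles, choosing each crossing uniformly among its $w$ edges. The expected load is at least $1/w$ on $pw$ points. Hence $\Phi\ge(pw\cdot w^{-2/3})^3=p^3w=Np^2/w$. Apply Corollary 4.4. ∎

The gain over [13] is a factor $\Theta(\min\{w,p^2\})$. Once $w\ge p^2$, the total error has the same order as with no constraints at all.

### 5.2 Nearly Sparse Constraints

**Theorem 5.2.** *Suppose $Q$ consists of a sparse set of $p_0$ queries and $d$ arbitrary further count queries. Then*

$$\Lambda\le(p_0+1)\big(2d(p_0+1)+1\big)^d .$$

*Proof.* See Appendix B. ∎

For fixed $d$, error $O((p_0+1)^{d+1}/\epsilon)$ per count thus suffices. The next theorem shows that the exponent cannot be improved.

### 5.3 Several Marginals and Full-domain Secrets

Let $A$ be an unconstrained attribute with at least two values. The policies below have no pivots, so their optimal error per count is $\Theta(\Lambda/\epsilon)$.

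**Theorem 5.3.** *Consider full-domain secrets.*

*(i) Let $\mathcal T=[r]\times[c]\times A$ with $2\le r\le c$, and let the row and column totals be public. Then $\log\Lambda=\Theta(r\log(2c/r))$. For fixed $r$, we have $\Lambda=\Theta(c^r)$.*

*(ii) Let $\mathcal T=\{0,1\}^p\times A$, and let the totals of the $p$ binary attributes be public. Then $\Lambda=p^{(1/2+o(1))p}$. The upper bound holds for every policy with $p$ count constraints.*

*Proof.* See Appendix B. ∎

One marginal with $c$ cells costs $\Theta(c/\epsilon)$ per count. Publishing a second one of the same size raises the cost to $2^{\Theta(c)}/\epsilon$, for every mechanism.

## 6 Relation to Pufferfish

Let $\mathcal D_Q$ be the family of product distributions on the $n$ tuples, conditioned on $\mathcal I_Q$. A mechanism is *$(\epsilon,G,\mathcal D_Q)$-Pufferfish private* [15] if

$$\Pr[\mathcal A(D)\in S\mid D_i=x]\le e^\epsilon\Pr[\mathcal A(D)\in S\mid D_i=y]$$

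for every prior in $\mathcal D_Q$, every $i$, every event $S$, and every move $(x,y)$ for which both conditions have positive probability.

Kifer and Machanavajjhala [15] related this notion to a condition on neighbors, and proved equivalence for a univariate histogram constraint. He, Machanavajjhala and Ding [13, Theorem 4.5] state that it implies Blowfish privacy, and conjecture the converse.

**Theorem 6.1.** *Let $Q$ be any set of count constraints. A mechanism is $(\epsilon,G,\mathcal D_Q)$-Pufferfish private if and only if (2) holds for all full-domain neighbors $D,D'$ in which at least one tuple changes along an edge of $G$. In particular, for full-domain secrets, Blowfish and Pufferfish privacy are equivalent, with the same $\epsilon$.*

*Proof.* See Appendix C. ∎

The errors in Section 5.3 are therefore also necessary for the semantic guarantee. For general secret graphs, the conjecture fails under either reading of the neighbor relation.

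**Example 6.1.** Let $\mathcal T=\{x,x',y\}$ and $n=2$. Let $\{x,y\}$ be the only edge, and let it be public that exactly one tuple equals $y$. The databases are $xy$, $yx$, $x'y$ and $yx'$. By Theorem 6.1, Pufferfish privacy requires (2) for both $(xy,yx)$ and $(xy,yx')$.

Under Definition 3.2, the only neighbors are $xy$ and $yx$. Revealing whether $x'$ occurs is Blowfish private, and it separates $xy$ from $yx'$.

The literal wording of [13] allows changes along non-edges, and asks that the nonempty set of changes along edges be minimal. Then $xy$ and $yx$ are not neighbors, since each can reach another database using only one of those two changes. The only neighbor pairs are $\{xy,yx'\}$ and $\{yx,x'y\}$. Revealing which pair contains the input is Blowfish private, and it separates $xy$ from $yx$.

## 7 Conclusions

One inequality per minimal exchange describes the noise that count constraints require, whether or not they are sparse. Independent Laplace noise meets these inequalities, and on rich instances no mechanism beats it by more than a constant factor outside the pivots.

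We have not determined the optimal error on the pivots themselves, where correlated noise can help, or on small databases. We also make no claim that the best scales can be computed efficiently. The constant $K$ has not been optimized.

## Appendix A. Proof of Theorem 4.1(ii)

We embed a grid of databases in $\mathcal I_Q$. Each move of a minimal exchange gets its own coordinate, and two neighbor steps suffice to change all these coordinates at once, in arbitrary directions. The coordinates must therefore share one privacy budget. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**The distribution $\pi$.** For each move $m=(x,y)$, fix a move $(x',y')$ with the same effect, choosing $x'\ne x$ if $x\notin\Pi$. Put

$$\delta_m=\mathbf 1_y-\mathbf 1_x+\mathbf 1_{x'}-\mathbf 1_{y'} .$$

If $x\notin\Pi$, then $\delta_m(x)\le-1$.

Start from a database that witnesses richness. A *switch* for $m$ is a pair of its tuples with values $(x,y')$. Turning the switch on changes these values to $(y,x')$. This preserves the constraints and adds $\delta_m$ to the histogram. A *bank* for $m$ consists of $R$ switches and one spare tuple with value $x$.

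Reserve $\Lambda$ banks for every move. They use fewer than $N^2\Lambda(2R+1)$ tuples in total, so all these tuples can be chosen distinct. For a vector $u$ with an entry $u_j\in\{0,\dots,R\}$ for each bank $j$, let $D^u\in\mathcal I_Q$ be the database in which exactly the first $u_j$ switches of each bank $j$ are on.

To sample from $\pi$, draw an independent uniform $t_j\in[0,R]$ for each bank. Round it independently to $u_j\in\{\lfloor t_j\rfloor,\lceil t_j\rceil\}$ with conditional mean $t_j$, and output $D^u$.

Fix a minimal exchange $M$ with moves $m_i=(x_i,y_i)$, $1\le i\le L$. We will show that

$$\sum_{i:\,x_i\notin\Pi}\frac1{\sigma_{x_i}}\le12e^{3\epsilon}\epsilon. \tag{5}$$

Reversing all moves of $M$ gives another minimal exchange, and adding the two instances of (5) gives (4).

Since $L\le\Lambda$, we can assign to each $m_i$ a bank of its own. Condition on the entries of $u$ for all other banks. By convexity of $s\mapsto1/s$, it is enough to prove (5) for the conditional errors, which we again call $\sigma_x$. From now on, $u\in\{0,\dots,R\}^L$ and $t\in[0,R]^L$.

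**Step 1: privacy on the grid.** Let $\|u-v\|_\infty\le1$. We pass from $D^u$ to $D^v$ in two rounds, moving one tuple of each of the $L$ banks in each round.

| Case | Tuples used | Round 1 | Round 2 |
|---|---|---|---|
| $v_i=u_i+1$ | switch number $v_i$ | $x_i\to y_i$ | $y_i'\to x_i'$ |
| $v_i=u_i-1$ | switch number $u_i$ | $x_i'\to y_i'$ | $y_i\to x_i$ |
| $v_i=u_i$ | the spare | $x_i\to y_i$ | $y_i\to x_i$ |

The effects in round 1 are exactly those of $M$, and the effects in round 2 are their negatives. Whether a multiset of moves is a minimal exchange depends only on its effects. So each round joins two neighbors in $\mathcal I_Q$.

Let $f_u$ be the density of $\mathcal A(D^u)$ with respect to the sum $\nu$ of these finitely many output distributions. Chaining the above, and discarding a $\nu$-null set of outputs $o$, we obtain

$$f_u(o)\le e^{2\epsilon\|u-v\|_\infty}f_v(o)\qquad\text{for all }u,v,o. \tag{6}$$

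**Step 2: extension to the cube.** Define

$$F(t,o)=\max_u f_u(o)\,e^{-2\epsilon\|t-u\|_\infty}.$$

For each $o$, this function is Lipschitz in $t$ and satisfies $F(t',o)\le e^{2\epsilon\|t-t'\|_\infty}F(t,o)$. It is therefore differentiable at almost every $t$. Differentiating in the direction given by the signs of its partial derivatives yields

$$\sum_{i=1}^L|\partial_iF(t,o)|\le2\epsilon F(t,o). \tag{7}$$

By (6) and the triangle inequality, every grid point $v$ with $\|t-v\|_\infty\le1$ satisfies

$$F(t,o)\le e^{2\epsilon}f_v(o). \tag{8}$$

A nearest grid point $v$ also satisfies $F(t,o)\ge e^{-\epsilon}f_v(o)$. Hence $Z=\iint F\,d\nu\,dt$ is finite and at least $e^{-\epsilon}R^L$. Let $\mu$ be the probability measure on pairs $(t,o)$ with density $F/Z$.

**Step 3: the extension is accurate.** Put $H(t)=h(D^0)+\sum_it_i\delta_{m_i}$. If $v$ is the random rounding of $t$, then $H(t)=\mathbb E_v\,h(D^v)$. By convexity and (8),

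$$\int|o_x-H(t)_x|\,F(t,o)\,d\nu\le e^{2\epsilon}\,\mathbb E_v\int|o_x-h(D^v)_x|\,f_v(o)\,d\nu .$$

Integrating over $t$ and dividing by $Z$ gives

$$\mathbb E_\mu|o_x-H(t)_x|\le e^{3\epsilon}\sigma_x. \tag{9}$$

**Step 4: accuracy requires large derivatives.** Let

$$\kappa_i=\frac1R+\frac1Z\iint|\partial_iF|\,d\nu\,dt .$$

By (7) and $R\ge L/\epsilon$, we have $\sum_i\kappa_i\le3\epsilon$.

Take $i$ with $x=x_i\notin\Pi$. Fix $o$ and all coordinates of $t$ except $t_i$, and write $\phi(t_i)=F(t,o)$. Then

$$\max\phi\le\frac1R\int_0^R\phi+\int_0^R|\phi'| .$$

The function $H(t)_x$ is affine in $t_i$, with slope at least $1$ in absolute value. So the set of $t_i$ with $|o_x-H(t)_x|\le s$ has length at most $2s$, and the integral of $\phi$ over it is at most $2s\max\phi$. Integrating over the remaining variables gives

$$\mu\big(|o_x-H(t)_x|\le s\big)\le2s\kappa_i .$$

Consequently,

$$\mathbb E_\mu|o_x-H(t)_x|\ge\int_0^{1/(2\kappa_i)}(1-2s\kappa_i)\,ds=\frac1{4\kappa_i}.$$

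Together with (9), this gives $1/\sigma_{x_i}\le4e^{3\epsilon}\kappa_i$. Summing over $i$ proves (5). ∎

## Appendix B. Proofs of Theorems 5.2 and 5.3

**Proof of Theorem 5.2.** The case $d=0$ is Lemma 3.1. For $d\ge1$ we use the Steinitz lemma [9]: in any norm on $\mathbb R^d$, vectors of norm at most $1$ that sum to zero can be ordered so that every partial sum has norm at most $d$.

Split a minimal exchange into $k$ pieces that are minimal exchanges for the sparse queries alone. By Lemma 3.1, each piece has at most $p_0+1$ moves. Its total effect on the other $d$ queries is thus an integer vector of maximum norm at most $p_0+1$. These $k$ vectors sum to zero.

Order them by the Steinitz lemma. The partial sums $s_0,\dots,s_{k-1}$ are distinct, since a repetition would give a smaller exchange. They are integer vectors of maximum norm at most $d(p_0+1)$. Hence $k\le(2d(p_0+1)+1)^d$. ∎

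The next bound is the usual decomposition into circuits [17, Chapter 4].

**Lemma B.1.** *Let $W$ be the matrix whose columns are the $k$ distinct effects. If $W$ has rank $\rho$ and all its minors have absolute value at most $\Delta$, where $\Delta\ge1$, then $\Lambda\le k(\rho+1)\Delta$.*

*Proof.* Let $g\in\mathbb Z_{\ge0}^k$ count the effects in a minimal exchange. By Cramer's rule, each extreme ray of the cone $\{z\ge0:Wz=0\}$ is spanned by an integer vector with at most $\rho+1$ nonzero entries, each at most $\Delta$. By Carathéodory's theorem, $g$ is a nonnegative combination of at most $k$ such vectors. No coefficient exceeds $1$, since the corresponding vector would then describe a smaller exchange inside the given one. ∎

**Proof of Theorem 5.3(i).**

*Upper bounds.* One row total and one column total are redundant, and the column totals are sparse. Theorem 5.2 with $p_0=c-1$ and $d=r-1$ gives $\Lambda=O(c^r)$ for fixed $r$.

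For the uniform bound, apply Lemma B.1 with $k\le c^4$ and $\rho+1\le2c$. A square submatrix of $W$ has order at most $2c$. Suppose it contains $j\le r$ rows that belong to row totals. Each column has at most two nonzero entries in these rows, so their $L_1$ norms sum to at most $4c$.

Expand the determinant multilinearly in these $j$ rows. The remaining rows form a totally unimodular matrix, since each column has at most one $+1$ and at most one $-1$ there. The determinant is therefore at most $1$ in absolute value if $j=0$. Otherwise it is at most the product of the $j$ norms, which is at most $(4c/j)^j\le(4c/r)^r$. Thus

$$\Lambda\le2c^5(4c/r)^r .$$

The function $r\log(2c/r)$ is concave in $r$, and is at least $\log c$ at $r=2$ and at $r=c$. Hence $\log\Lambda=O(r\log(2c/r))$.

*Lower bounds.* We show that $\Lambda\ge B^s$ for all integers $B\ge2$ and $2\le s\le r$ with $s(B+1)\le c$. Hold the attribute $A$ fixed, and number $s$ of the rows $0,\dots,s-1$. Choose $s$ disjoint sets of $B+1$ columns. For $0\le j<s$, let $C_j$ consist of $B+1$ moves whose columns go once around the $j$-th set. Assign their rows as follows:

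- If $j\le s-2$, then $B$ moves of $C_j$ go from row $0$ to row $j+1$.
- If $j\ge1$, then one further move goes from row $j$ to row $0$.
- All remaining moves stay in row $0$.

A multiset of these moves preserves the column totals exactly when, for each $j$, it uses all moves of $C_j$ equally often, say $n_j$ times. It then preserves the row totals exactly when $n_j=Bn_{j-1}$ for $1\le j<s$. So $n_j=B^j$ defines a minimal exchange, of size at least $B^s$.

If $c\ge3r$, take $s=r$ and $B=\lfloor c/r\rfloor-1$. If $6\le c<3r$, take $s=\lfloor c/3\rfloor$ and $B=2$. If $c<6$, use $\Lambda\ge2$. These choices give both lower bounds. ∎

**Proof of Theorem 5.3(ii).** Effects lie in $\{0,\pm1\}^p$. Lemma B.1 and Hadamard's inequality give $\Lambda\le3^p(p+1)p^{p/2}$ for every policy.

Alon and Vu [1] proved that there is a regular multi-hypergraph on $p$ vertices, of degree $\gamma=p^{(1/2+o(1))p}$, with no proper nonempty regular subhypergraph. Hold $A$ fixed. For each hyperedge, take the move from the zero vector to its indicator vector. Add $\gamma$ copies of the move from the all-ones vector to the zero vector.

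These moves form an exchange. The hyperedges in any exchange that it contains form a nonempty regular subhypergraph. Such an exchange must therefore use every hyperedge, and then all $\gamma$ copies. So the exchange is minimal, and $\Lambda\ge\gamma$. ∎

## Appendix C. Proof of Theorem 6.1

**Direction I (necessity).** Let $D,D'$ be full-domain neighbors with $\{D_i,D'_i\}$ an edge of $G$. Let each tuple $j$ be uniform on $\{D_j,D_j'\}$, independently. By minimality, conditioning on $\mathcal I_Q$ leaves only $D$ and $D'$. The Pufferfish inequality for tuple $i$ is then (2).

**Direction II (sufficiency).** Fix $i$, a move $(x,y)$ and an event $S$. Put $g(D)=\Pr[\mathcal A(D)\in S]$, and let

$$X=\{D\in\mathcal I_Q:D_i=x\},\qquad Y=\{D\in\mathcal I_Q:D_i=y\}.$$

The *shape* of a pair $(D,D')\in X\times Y$ is the list of sets $\beta=(\{D_j,D'_j\})_{j\le n}$. We consider only shapes of such pairs, ordered by coordinatewise inclusion. Define

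$$\Gamma(\beta)=\sum_{(E,E')\in X\times Y\text{ of shape }\beta}\big(e^\epsilon g(E')-g(E)\big).$$

We prove that $\Gamma(\beta)\ge0$ by induction along this order.

Fix a pair $(D,D')$ of shape $\beta$. Let $X_\beta$ and $Y_\beta$ consist of the members of $X$ and $Y$ whose $j$-th value lies in $\beta_j$ for all $j$. For such a database $E$, obtain $\bar E$ by taking the other value in every two-element set $\beta_j$. Since

$$a(E_j)+a(\bar E_j)=a(D_j)+a(D_j')\qquad\text{for all }j,$$

the database $\bar E$ also satisfies the constraints. Thus $E\mapsto\bar E$ is a bijection from $X_\beta$ to $Y_\beta$, and the pairs of shape $\beta$ are exactly the pairs $(E,\bar E)$ with $E\in X_\beta$. It follows that

$$\Gamma(\beta)=e^\epsilon\sum_{E'\in Y_\beta}g(E')-\sum_{E\in X_\beta}g(E).$$

Let $k=|X_\beta|=|Y_\beta|$. If $k=1$, no proper nonempty subset of the changes from $D$ to $D'$ preserves the constraints. Then $D$ and $D'$ are full-domain neighbors in which tuple $i$ changes along an edge, so $\Gamma(\beta)\ge0$ by hypothesis.

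If $k\ge2$, sum $e^\epsilon g(E')-g(E)$ over all of $X_\beta\times Y_\beta$. By the last display, the result is $k\Gamma(\beta)$. On the other hand, $X_\beta\times Y_\beta$ is exactly the set of pairs whose shape is contained in $\beta$. Therefore

$$(k-1)\,\Gamma(\beta)=\sum_{\beta'\subsetneq\beta}\Gamma(\beta')\ge0,$$

which completes the induction.

Finally, let $w(D)=\prod_jw_j(D_j)$ be a product distribution with $w(X),w(Y)>0$. The product $w(D)w(D')$ depends only on the shape of $(D,D')$. Hence

$$\sum_{(D,D')\in X\times Y}w(D)\,w(D')\,\big(e^\epsilon g(D')-g(D)\big)$$

is a nonnegative combination of the numbers $\Gamma(\beta)$, and so is nonnegative. Dividing by $w(X)w(Y)$ gives the Pufferfish inequality. ∎
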